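# Halfspace Learning via Reduced Polytopes: Subquadratic Communication for Small Margins

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider learning a halfspace in $\mathbb R^d$ with margin $\gamma$ from $n$ labeled points that are split arbitrarily among $k$ clients. Known protocols either send about $d$ whole examples, which costs at least $d^2$ bits, or pay a polynomial in $1/\gamma$. We show that both costs can be avoided together. Our protocol runs in polynomial time, classifies every input point correctly, and communicates $\tilde O(k^2d^{4/3}L^{10/3}\log n)$ bits, where $L=\Theta(\log(d/\gamma))$. For a constant number of clients and any inverse polynomial margin, this lowers the dependence on the dimension from $d^2$ to $d^{4/3}$. The protocol is improper, but its output has a description of nearly linear size, so it also gives a distributed PAC learner. It builds on the saddle point formulation of $\nu$-SVM over reduced polytopes due to Jin, Huang and Li.

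## 1 Introduction

Learning a linear classifier from data stored at several sites is a basic problem of distributed learning. We study the separable case, allow an arbitrary partition of the data, and count the bits exchanged.

Two kinds of protocols are known. The first kind sends examples. Daumé et al. [9] and Balcan et al. [1] use boosting, and send $O(d)$ examples in each of logarithmically many rounds. This costs $\tilde O(d^2)$ numbers for two clients. Braverman et al. [4] obtain $O(d\log d\log|U|)$ bits over a public finite domain $U$. For the grid with $L$ bits per coordinate, this is $\tilde O(d^2L)$.

The second kind runs a first-order method. Jin, Huang and Li [17] write hard-margin SVM and $\nu$-SVM as saddle point problems over implicitly represented polytopes. With regularization of order $\gamma^2$, their algorithm finds a separator by exchanging $\tilde O(k(d+\sqrt d/\gamma))$ numbers. This is nearly linear in $d$ when $\gamma\ge d^{-1/2}$, but quadratic already at $\gamma=d^{-3/2}$. Random projection does not help in this range.

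Thus, for margins such as $d^{-2}$ or $d^{-100}$, every learning protocol we know of needs $d^2$ bits. Hashing can memorize the labels with about $n$ bits, but the result does not generalize. This leaves the following question: can halfspaces be learned with communication that is subquadratic in $d$ and polylogarithmic in $1/\gamma$?

### 1.1 Our Contributions

We answer the question affirmatively. Let $L=\lceil\log_2(8d/\gamma)\rceil$. The notation $\tilde O$ hides powers of $\log(dL)$.

1. **Weak learning.** Suppose that Alice holds positive points and Bob holds negative points. Alice can find a weak classifier from $\tilde O(d^{1/3}L^{4/3})$ matrix-vector products with a sample of Bob's points (Theorem 8). Following [17], we compare the two reduced polytopes through a bilinear saddle point problem. We measure their distance in coordinates that only Alice knows, and we make progress in every case:
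   - If these coordinates do not fit Bob's data, the mismatch is a weak classifier.
   - If we separate the polytopes, the separator is a weak classifier.
   - If the polytopes nearly meet, we find a small region that carries a constant fraction of the total margin, and we shrink the points in it. This can happen only $O(L)$ times.

2. **Distributed halfspace learning.** We obtain a zero-error protocol with expected cost $\tilde O(k^2d^{4/3}L^{10/3}\log n)$ bits (Theorem 9), and a corresponding PAC learner (Corollary 10). For constant $k$ and any fixed $c>0$, this improves on both kinds of protocols whenever $2^{-d^{2/7-c}}\le\gamma\le d^{-5/6-c}$.

We do not determine the optimal exponent of $d$. The lower bound we have is the standard $\Omega(dL)$ (Theorem 11). Our classifier is not a halfspace, and we have not optimized the logarithmic factors, which are large.

### 1.2 Other Related Work

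Kane et al. [18] study distributed classification when an example counts as one unit of communication. Dagan, Kur and Shamir [8] prove that one-way protocols that output a hyperplane need $\Omega(d^2)$ bits, even at margin $\Theta(d^{-1/2})$. The known bounds for distributed linear programming [15, 21] also contain a term at least quadratic in $d$.

Several of our ingredients come from elsewhere. The reduced polytope view of $\nu$-SVM is due to [2, 7]. Preconditioning with one client's data appears in [20], where it is justified by the data being identically distributed. We make no such assumption. Our filter follows the matrix potential filters of robust mean estimation [12, 13], and uses a trace inequality from [16].

The exponent $1/3$ in Lemma 6 is the one obtained by width reduction [5] and by the $\tilde O(\epsilon^{-2/3})$ matrix-vector bound for matrix games [19]. We claim no novelty for this rate. We give a direct proof because we need polytope constraints, a dual certificate and bounded precision. Halving individual points resembles Chubanov's rescaling [6], and the encoding in Lemma 7 resembles reconstruction from Chow parameters [10]. The outer loop is boosting [14].

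## 2 Formulate Weak Learning as Saddle Point Optimization

Throughout, $\|\cdot\|$ is the Euclidean norm of a vector and the spectral norm of a matrix.

**Definition 1 (Distributed halfspace learning).** There are $k$ clients, which together hold $n\ge2$ labeled points $(x,y)$, with $x$ in the unit ball of $\mathbb R^d$ and $y\in\{\pm1\}$. For some unknown unit vector $w$ and offset $b$, every point satisfies $y(\langle w,x\rangle-b)\ge\gamma$. The numbers $d\ge 2$, $n$ and $\gamma\in(0,1]$ are public. A server must output a classifier that is correct on all $n$ points.

The central case is that one client, Alice, holds a nonempty set $\mathcal P$ of positive points, and another, Bob, holds a nonempty set $\mathcal Q$ of negative points. Section 4 reduces the general case to this one.

In this case $|b|\le1$. The map $x\mapsto(x,1)/\sqrt2$ removes the offset and leaves margin at least $\gamma/2$. Rounding each coordinate toward zero to a multiple of $2^{-L}$ loses at most $\gamma/4$ more. The final classifier applies the same two steps to its argument. After renaming $d+1$ as $d$, we may therefore assume that all points lie on this grid in the unit ball, and that some unit vector $w^*$ satisfies

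$$\langle w^*,x\rangle\ge2^{-L}\quad(x\in\mathcal P),\qquad\langle w^*,x\rangle\le0\quad(x\in\mathcal Q).\tag{1}$$

We use the parameters

$$\lambda=\lceil C\log_2(dL)\rceil,\qquad J=30L,\qquad\delta=2^{-13},\qquad\alpha=\lambda^{-4},$$

$$m=2^{14}dL\lambda^{10},\qquad\zeta=2^{-L-J},\qquad T=\lceil(1600m/\alpha)^{1/3}\rceil.$$

The absolute constant $C$ is large enough that

$$30J\lambda^2m\le2^\lambda,\qquad216\lambda^3\alpha\le\delta/2,\qquad8T+2\le\delta m.\tag{2}$$

**Definition 2 (Test).** A list of vectors $u_1,\dots,u_j$ with $j\le J$ defines a *scaling* $\sigma=\sigma_j$ by $\sigma_0\equiv1$ and

$$\sigma_i(x)=\begin{cases}\sigma_{i-1}(x)/2&\text{if }\langle u_i,\sigma_{i-1}(x)x\rangle\ge1/4,\\ \sigma_{i-1}(x)&\text{otherwise.}\end{cases}$$

A *test* is a function $h(x)=\mathbf 1[\langle u,\sigma(x)x\rangle\ge\tau]$. Its *advantage* for distributions $p$ on $\mathcal P$ and $q$ on $\mathcal Q$ is $\mathbb E_ph-\mathbb E_qh$.

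Our goal is a test with advantage $\alpha/2$. Alice draws $m$ independent points $x_j^+$ from $p$, and Bob draws $m$ independent points $x_j^-$ from $q$. It suffices to work with these samples. The proofs for this section are in Appendix C.

**Lemma 3.** With probability at least $9/10$, the advantage of every test on the samples is within $\alpha/2$ of its advantage for $p,q$.

Given the current scaling $\sigma$, let $A$ and $B$ be the $d\times m$ matrices with columns $a_j=\sigma(x_j^+)x_j^+$ and $b_j=\sigma(x_j^-)x_j^-$. Call $u\in\mathbb R^d$ *balanced* if for every $\tau\in\mathbb R$,

$$\Big|\,\#\{j:\langle u,a_j\rangle\ge\tau\}-\#\{j:\langle u,b_j\rangle\ge\tau\}\,\Big|\le\alpha m.$$

If $u$ is unbalanced, then $u$ or $-u$, with one of its sample values as the threshold, gives a test with sample advantage above $\alpha$. So we search for an unbalanced vector.

For an index set $\mathcal I\subseteq[m]$ with $|\mathcal I|\ge(1-\delta/2)m$, let $B_{\mathcal I}$ consist of the corresponding columns of $B$, and define

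$$\mathcal D=\big\{(\eta,\xi)\in[0,1]^m\times[0,1]^{\mathcal I}:\ \|\eta\|_1=\|\xi\|_1=(1-\delta)m\big\}.$$

Up to a common scale, $A\eta$ and $B_{\mathcal I}\xi$ range over the two reduced polytopes of $\nu$-SVM with $\nu=1/((1-\delta)m)$.

**Lemma 4.** If $\langle u,A\eta-B_{\mathcal I}\xi\rangle>0$ for all $(\eta,\xi)\in\mathcal D$, then $u$ is unbalanced.

Alice will choose a matrix $G$ that depends only on $A$. For $v=(\eta,\xi)$, write $Mv=G(A\eta-B_{\mathcal I}\xi)$. The distance between the reduced polytopes in the norm $\|G\cdot\|_\infty$ is the value of the saddle point problem

$$\max_{\|\theta\|_1\le1}\ \min_{v\in\mathcal D}\ \langle\theta,Mv\rangle.\tag{3}$$

## 3 Saddle Point Algorithms for Weak Learning

Call a number *short* if it is a dyadic rational with $O(\lambda L)$ binary digits. A vector or matrix is short if its entries are. In one *product*, Alice sends a short vector and Bob returns its exact image under $B$ or $B^{\mathrm T}$. A product costs $O(m\lambda L)$ bits. One product lets Alice apply $M$, apply $M^{\mathrm T}$, or check whether a vector is balanced.

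The algorithm starts with $\sigma\equiv1$ and runs for at most $J$ phases. Each phase consists of the three steps below, and the algorithm stops as soon as it finds an unbalanced vector.

**Pre-processing.** The algorithm of [17] first applies a public random rotation. A rotation cannot repair ill-conditioned data, so we use a regularized inverse of $A$ instead. This matrix is too large to send, and it never leaves Alice. We then delete the few columns of $B$ that it does not fit.

> **Algorithm 1: Pre-processing**
>
> 1. Compute a short $G\in\mathbb R^{(m+d)\times d}$ with $[A\ \ \zeta\,\mathrm{Id}]\,G=\mathrm{Id}$, $\|GA\|\le2$ and $\|G\|\le2/\zeta$. Set $\mathcal I\leftarrow[m]$.
> 2. Repeat steps 3–5 for $3\lambda^2$ rounds.
> 3. Let $S=(GB_{\mathcal I})(GB_{\mathcal I})^{\mathrm T}$, represented implicitly. Draw $24\lambda$ independent uniform vectors $g\in\{\pm1\}^{m+d}$.
> 4. For each $g$, compute $z=S^\lambda g$ and $u=G^{\mathrm T}z$. If $u$ is unbalanced, return it. Otherwise mark every $j$ with $\langle u,b_j\rangle^2>4\|z\|^2/(\alpha m)$.
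> 5. Delete the marked indices from $\mathcal I$.

**Lemma 5.** Algorithm 1 uses $O(\lambda^4)$ products. With probability at least $1-1/(10J)$, it either returns an unbalanced vector or ends with $|\mathcal I|\ge(1-\delta/2)m$ and $\|M\|^2\le800/\alpha$.

The proof is in Appendix A.

**Update Rules.** We next work on (3). Alice keeps a set $W$ of dual vectors. Whenever she inserts a vector $\theta$, she uses one product to learn $M^{\mathrm T}\theta$. She therefore knows the polytope

$$\mathcal D(W)=\{v\in\mathcal D:\ |\langle\theta,Mv\rangle|\le1\text{ for all }\theta\in W\}.$$

Inserting each residual $Mv$ makes the residuals nearly orthogonal, so their average has small Euclidean norm. The few coordinates on which their sum grows large are then constrained individually.

> **Algorithm 2: Update Rules**
>
> 1. Set $W\leftarrow\emptyset$ and $s\leftarrow0$. Repeat steps 2–5 until $T$ iterations have been accepted.
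> 2. If $\mathcal D(W)=\emptyset$, find a short $\theta$ with $\langle\theta,Mv\rangle>0$ on $\mathcal D$, and return $u=G^{\mathrm T}\theta$.
> 3. Let $v$ be the point of minimum norm in $\mathcal D(W)$. Round it down to a short $\tilde v\ge0$ with $\|v-\tilde v\|_1\le T^{-3}$.
> 4. Set $r\leftarrow M\tilde v$ and insert $r$ into $W$.
> 5. If $\|r\|\le T$, *accept* the iteration: set $s\leftarrow s+r$, and insert into $W$ each standard basis vector $e_i\notin W$ with $|s_i|>3T$.
> 6. Return the average $(\eta,\xi)$ of the accepted vectors $\tilde v$, together with $c=s/T$.

**Lemma 6.** Suppose that $|\mathcal I|\ge(1-\delta/2)m$ and $\|M\|^2\le800/\alpha$. Then Algorithm 2 uses $O(T)$ products. It returns either an unbalanced vector, or $\eta\in[0,1]^m$, $\xi\ge0$ and $c=G(A\eta-B_{\mathcal I}\xi)$ with

$$\|\mathbf 1-\eta\|_1\le\delta m+1,\qquad\|c\|_\infty\le5,\qquad\|c\|^2\le4T.\tag{4}$$

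**Rescaling Method.** Suppose that the second outcome occurs. A bounded correction to Alice's weights then makes the two polytopes meet, up to a negligible error. Since the data are separable, the points whose weights changed substantially must carry much of the margin. Their indices are not useful to us, because a test must be defined on all of $\mathbb R^d$. The next lemma replaces them by a halfspace.

**Lemma 7.** Given the second outcome of Lemma 6, Alice can compute, without communication, a short vector $u$ such that $H=\{j:\langle u,a_j\rangle\ge1/4\}$ satisfies

$$|H|\le\frac m{40},\qquad\sum_{j\in H}\langle w^*,a_j\rangle\ge\frac1{12}\sum_{j=1}^m\langle w^*,a_j\rangle.$$

Alice sends $u$, and both clients append it to the list that defines $\sigma$. This ends the phase. Lemmas 6 and 7 and the following theorem are proved in Appendix C.

**Theorem 8.** For any distributions $p$ on $\mathcal P$ and $q$ on $\mathcal Q$, the algorithm finds, with probability at least $4/5$, a test with short parameters and advantage at least $\alpha/2$. It runs in polynomial time and uses $\tilde O(d^{1/3}L^{4/3})$ products and $\tilde O(d^{4/3}L^{10/3})$ bits.

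## 4 Distributed Halfspace Learning

**Server and Clients Model.** Each client has a private channel to the server and uses private randomness. The server relays messages between clients, which doubles their cost.

We first separate Alice's set $\mathcal P$ from Bob's set $\mathcal Q$. Let $\beta=\alpha/16$, and let $N(x)$ be the number of tests accepted so far that equal $1$ at $x$. The following steps are repeated until $R=\lfloor256\alpha^{-2}\ln n\rfloor+1$ tests have been accepted.

1. Alice sets $p(x)\propto(1-\beta)^{N(x)}$ on $\mathcal P$. Bob sets $q(x)\propto(1+\beta)^{N(x)}$ on $\mathcal Q$.
2. They run the algorithm of Theorem 8 on fresh samples. If it finds a test $h$, Alice sends it.
3. Bob sends $\mathbb E_qh$ to within $\alpha/8$. Alice accepts $h$ if the resulting estimate of its advantage is at least $3\alpha/8$.

Finally, Alice sends $N_0=\min_{x\in\mathcal P}N(x)$, and the classifier is $\mathbf 1[N(x)\ge N_0]$.

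For $k$ clients, we run this protocol for every ordered pair $(i,j)$, including $i=j$, on the positive points of client $i$ and the negative points of client $j$. Call the result $h_{ij}$. If one of the two sets is empty, a constant function serves as $h_{ij}$. The server outputs $\bigvee_i\bigwedge_jh_{ij}$.

**Communication Complexity.** The proofs of the next three statements are in Appendix B.

**Theorem 9.** The protocol always outputs a classifier that is correct on all $n$ points. Its expected running time is polynomial, and its expected communication is

$$\tilde O\big(k^2d^{4/3}L^{10/3}\log n\big)\text{ bits}.$$

The classifier has a description of $\tilde O(k^2dL^2\log n)$ bits.

**Corollary 10.** Suppose that each client can sample from its own distribution on the unit ball, and that one halfspace labels all these distributions with margin $\gamma$. With probability at least $0.99$, the server can learn a classifier with error at most $\epsilon$ on every client's distribution. The expected communication is $\tilde O(k^2d^{4/3}L^{10/3}\log(2k/\epsilon))$ bits.

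Some dependence on the margin is necessary. The following bound is the usual mistake-tree argument, and we include it for comparison.

**Theorem 11.** Let $d\ge8$ and $\gamma\le1/(8d)$. Every zero-error protocol for Definition 1 needs $\Omega(dL)$ expected bits on some input with $O(dL)$ points.

For a constant number of clients, polynomially many points and a sufficiently small inverse polynomial margin, the optimal exponent of $d$ therefore lies in $[1,4/3]$.

## A The Pre-processing Step

**Proof of Lemma 5.**

*The matrix $G$.* Let $\bar A=[A\ \ \zeta\,\mathrm{Id}]$ and $G^0=\bar A^{\mathrm T}(\bar A\bar A^{\mathrm T})^{-1}$. Then $\bar AG^0=\mathrm{Id}$ and $\|G^0\|\le1/\zeta$. Also $\|G^0A\|\le1$, because $G^0\bar A$ is an orthogonal projection.

Round the first $m$ rows of $G^0$ to a short matrix $G_1$, with error at most $\zeta/(2m)$ in spectral norm. Let the last $d$ rows of $G$ be $\zeta^{-1}(\mathrm{Id}-AG_1)$. Then $G$ is short, $\bar AG=\mathrm{Id}$ holds exactly, and $\|A\|\le\sqrt m$ gives

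$$\|G-G^0\|\le\Big(1+\frac{\sqrt m}{\zeta}\Big)\frac{\zeta}{2m}\le\frac1{\sqrt m}.$$

Hence $\|GA\|\le2$ and $\|G\|\le2/\zeta$.

*Cost.* The entries of $G$ and $B$ have $O(L)$ digits. So $S^\lambda g$ is short and can be computed exactly with $2\lambda$ products. There are $72\lambda^3$ vectors $g$ in total.

From now on, assume that no unbalanced vector is returned.

*Few indices are deleted.* For $u=G^{\mathrm T}z$ we have $\sum_j\langle u,a_j\rangle^2\le4\|z\|^2$. So at most $\alpha m$ columns of $A$ exceed the marking threshold. Applying balance to each of the two tails shows that at most $3\alpha m$ columns of $B$ exceed it. By (2), at most $216\lambda^3\alpha m\le\delta m/2$ indices are ever deleted.

*Large scores are deleted.* Fix a round and an index $j$ with

$$\|S^\lambda Gb_j\|^2>\frac{192}{\alpha m}\operatorname{tr}S^{2\lambda}.\tag{5}$$

The variable $X=\langle u,b_j\rangle=\langle g,S^\lambda Gb_j\rangle$ satisfies $\mathbb EX^2=\|S^\lambda Gb_j\|^2$ and $\mathbb EX^4\le3(\mathbb EX^2)^2$. By the Paley–Zygmund inequality, $X^2\ge\mathbb EX^2/2$ with probability at least $1/12$. By Markov's inequality, $\|z\|^2>24\operatorname{tr}S^{2\lambda}$ with probability at most $1/24$.

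Thus each $g$ marks $j$ with probability at least $1/24$, and $j$ survives the round with probability at most $e^{-\lambda}$. By (2), except with probability $3\lambda^2me^{-\lambda}\le1/(10J)$, every round deletes all indices that satisfy (5).

*The norm decreases.* Let $S'$ be the matrix after such a round, and put $\rho=2\lambda+1$. Summing the negation of (5) over the surviving indices gives

$$\operatorname{tr}(S'S^{\rho-1})\le\frac{192}{\alpha}\operatorname{tr}S^{\rho-1}.$$

We have $0\preceq S'\preceq S$. If $e$ is a unit eigenvector of $S'$ with eigenvalue $\mu$, Jensen's inequality gives $e^{\mathrm T}S^{\rho-1}e\ge(e^{\mathrm T}Se)^{\rho-1}\ge\mu^{\rho-1}$. Therefore $\operatorname{tr}(S')^\rho\le\operatorname{tr}(S'S^{\rho-1})$.

Write $\|S\|_\rho=(\operatorname{tr}S^\rho)^{1/\rho}$. Since $S$ has rank at most $m\le2^\rho$, Hölder's inequality gives $\operatorname{tr}S^{\rho-1}\le2\|S\|_\rho^{\rho-1}$. With $\kappa=384/\alpha$, we conclude that

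$$\|S'\|_\rho/\kappa\le\big(\|S\|_\rho/\kappa\big)^{1-1/\rho}.$$

Initially $\|S\|_\rho\le\operatorname{tr}S\le4m/\zeta^2\le2^{2^\lambda}$. Moreover, $(1-1/\rho)^{3\lambda^2}\le e^{-\lambda}$. So at the end $\|GB_{\mathcal I}\|^2\le\|S\|_\rho\le2\kappa$, and

$$\|M\|^2\le\|GA\|^2+\|GB_{\mathcal I}\|^2\le4+768/\alpha\le800/\alpha.\qquad\square$$

## B Details for the Distributed Protocol

**Proof of Theorem 9.** Consider one pair of clients. A test with advantage at least $\alpha/2$ is accepted, so Theorem 8 bounds the expected number of attempts by $5R/4$. Conversely, every accepted test has advantage at least $\alpha/4$.

Let $h_t$ be the $t$-th accepted test, and let $p_t,q_t$ be the distributions for which it was found. Accepting $h_t$ multiplies Alice's total unnormalized weight by $1-\beta\,\mathbb E_{p_t}h_t$, and Bob's by $1+\beta\,\mathbb E_{q_t}h_t$. Hence, at the end, all $x\in\mathcal P$ and $x'\in\mathcal Q$ satisfy

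$$(1-\beta)^{N(x)}\le n\exp\Big(-\beta\sum_t\mathbb E_{p_t}h_t\Big),\qquad(1+\beta)^{N(x')}\le n\exp\Big(\beta\sum_t\mathbb E_{q_t}h_t\Big).$$

Using $-\ln(1-\beta)\le\beta+\beta^2$, $\ln(1+\beta)\ge\beta-\beta^2$ and $N\le R$, we obtain

$$N(x)-N(x')\ge\frac{\alpha R}4-2\beta R-\frac{2\ln n}{\beta}=\frac{\alpha R}8-\frac{32\ln n}{\alpha}>0.$$

So the classifier of the pair equals $1$ on $\mathcal P$ and $0$ on $\mathcal Q$.

A positive point of client $i$ has $h_{ij}=1$ for every $j$. A negative point of client $j$ has $h_{ij}=0$ for every $i$. Thus $\bigvee_i\bigwedge_jh_{ij}$ is correct.

There are $k^2$ pairs and $R=\tilde O(\log n)$, which gives the communication bound. Each test consists of $O(Jd)$ short numbers, which gives the description length. $\square$

**Proof of Corollary 10.** We use Occam's razor [3]. Each client draws $n_0$ examples, and we apply Theorem 9. The output lies in a fixed family of $2^D$ classifiers, where $D=\tilde O(k^2dL^2\log(kn_0))$. The probability that some member is consistent with some client's sample, but has error above $\epsilon$ for that client, is at most $k2^De^{-\epsilon n_0}$. This is below $0.01$ for a suitable $n_0=\tilde O(k^2dL^2\epsilon^{-1}\log(2k/\epsilon))$. $\square$

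**Proof of Theorem 11.** Let $\ell=\lfloor\log_2(1/(\gamma\sqrt{8d}))\rfloor=\Theta(L)$. In each of $\lfloor d/2\rfloor$ orthogonal coordinate planes, choose a threshold $t_i\in(0,1)$ that is an odd multiple of $2^{-\ell-1}$. For each of the first $\ell$ midpoints $z$ visited by binary search for $t_i$, include the point $(z,1)/\sqrt2$ of that plane, with label $\operatorname{sign}(z-t_i)$. Give all $n=\ell\lfloor d/2\rfloor$ points to one client.

The vector with blocks $(1,-t_i)$ has norm at most $\sqrt d$, so the margin is at least $2^{-\ell-1}/\sqrt{2d}\ge\gamma$.

Binary search with any correct classifier recovers all the thresholds. So the $2^n$ possible inputs require distinct outputs, and for every fixing of the randomness they have distinct transcripts. The average transcript length is therefore $\Omega(n)$. $\square$

## C Missing Proofs

**Proof of Lemma 3.** Pad each list with zero vectors to length $J$, which does not change its scaling. Fix $m$ points. Once the outcomes of the first $i-1$ comparisons in Definition 2 are fixed, the scaled points are fixed, and the next comparison is a halfspace on them. By Sauer's lemma, it has at most $(m+1)^{d+1}$ possible outcomes. So tests induce at most $\Pi=(m+1)^{(d+1)(J+1)}\le e^{62dL\lambda}$ labelings of $m$ points.

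The Vapnik–Chervonenkis inequality [11, Theorem 12.5] states that, for a class with at most $\Pi$ labelings on any $m$ points, some empirical mean deviates from its expectation by more than $\epsilon$ with probability at most $8\Pi e^{-m\epsilon^2/32}$. Apply it to both samples with $\epsilon=\alpha/4$. The failure probability is at most $16\exp(62dL\lambda-32dL\lambda^2)\le1/10$. $\square$

**Proof of Lemma 4.** Suppose that $u$ is balanced. Put $f=\delta m/2$, which is an integer and at least $\alpha m$. Let $s_1\le\dots\le s_m$ and $t_1\le\dots\le t_m$ be the values of $u$ on the columns of $A$ and of $B$.

We claim that $s_j\le t_{j+f}$ for $j\le m-2f$. Otherwise, at threshold $s_j$, Alice's count is at least $m-j+1$ and Bob's is at most $m-j-f$, which contradicts balance.

Let $\eta$ indicate Alice's $m-2f$ smallest values. Among Bob's columns of ranks $f+1,\dots,m$, at least $m-2f$ belong to $\mathcal I$. Let $\xi$ indicate $m-2f$ of these. The $j$-th smallest selected value of Bob is at least $t_{j+f}\ge s_j$. Thus $(\eta,\xi)\in\mathcal D$ and $\langle u,A\eta-B_{\mathcal I}\xi\rangle\le0$, contrary to the hypothesis. $\square$

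**Proof of Lemma 6.** By the choice of $T$, we have $2m\|M\|^2\le T^3$ and $T\ge4$.

*The empty case.* If $\mathcal D(W)=\emptyset$, then

$$\min_{v\in\mathcal D}\ \max_{\theta\in\operatorname{conv}(W\cup-W)}\langle\theta,Mv\rangle>1.$$

By the minimax theorem, a single $\theta$ in this convex hull has $\langle\theta,Mv\rangle>1$ on all of $\mathcal D$. Alice knows $M^{\mathrm T}$ on $W$, so she can find it by linear programming. Since $\|Mv\|\le T^{3/2}$ on $\mathcal D$, rounding $\theta$ with error at most $T^{-3/2}$ preserves positivity. By Lemma 4, $G^{\mathrm T}\theta$ is unbalanced.

*The number of iterations.* Let $v_t,r_t$ be the vectors computed in iteration $t$. The rounding ensures that $\|r_t-Mv_t\|\le1/T$.

Whenever $v_{t+1}$ is computed, put $\Delta_t=\|M\|\,\|v_{t+1}-v_t\|$. The polytopes are nested and $v_t$ has minimum norm, so $\|v_{t+1}-v_t\|^2\le\|v_{t+1}\|^2-\|v_t\|^2$. All points of $\mathcal D$ have squared norm at most $2m$. Hence

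$$\sum_t\Delta_t^2\le2m\|M\|^2\le T^3.\tag{6}$$

Since $r_t\in W$ when $v_{t+1}$ is chosen,

$$\|r_t\|^2=\langle r_t,r_t-Mv_t\rangle+\langle r_t,M(v_t-v_{t+1})\rangle+\langle r_t,Mv_{t+1}\rangle\le\|r_t\|(1+\Delta_t)+1.$$

It follows that

$$\|r_t\|\le2+\Delta_t.\tag{7}$$

So every rejected iteration, other than the last iteration, has $\Delta_t\ge T/2$. By (6), at most $4T+1$ iterations are rejected.

*The sum $s$.* By (6) and (7), the accepted residuals satisfy $\sum\|r_t\|^2\le8T+2T^3+T^2$, where the term $T^2$ covers the last iteration. For accepted iterations $t<t'$,

$$|\langle r_t,r_{t'}\rangle|\le|\langle r_t,Mv_{t'}\rangle|+\|r_t\|/T\le2.$$

Therefore, at termination,

$$\|s\|^2\le2T^3+3T^2+8T\le4T^3.\tag{8}$$

*The constrained coordinates.* When $|s_i|$ first exceeds $3T$, it is at most $4T$. From then on $e_i\in W$. So each of the at most $T-1$ remaining accepted iterations changes $s_i$ by at most $1+1/T$, and $2T<|s_i|\le5T$ at termination. By (8), there are at most $T$ such coordinates. The total number of products is therefore $O(T)$.

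Finally, if step 6 is reached, then $c=s/T=M(\eta,\xi)$ exactly. We have shown that $\|c\|_\infty\le5$ and $\|c\|^2\le4T$. Each $\tilde v$ has entries in $[0,1]$ and is within $\ell_1$ distance $1$ of $\mathcal D$, which gives the remaining claims. $\square$

**Proof of Lemma 7.** Put $\omega_j=\langle w^*,a_j\rangle$ and $\Phi=\sum_j\omega_j$. By (1) and $\sigma\ge2^{-J}$, we have $\omega_j\ge\zeta$, and so $\Phi\ge m\zeta$.

Split $c=(c',c'')\in\mathbb R^m\times\mathbb R^d$. Since $[A\ \ \zeta\,\mathrm{Id}]\,G=\mathrm{Id}$, we have $Ac'+\zeta c''=A\eta-B_{\mathcal I}\xi$. Thus $\psi=\mathbf 1-\eta+c'$ satisfies

$$A\psi=A\mathbf 1-B_{\mathcal I}\xi-\zeta c''.$$

Now $\xi\ge0$, $\langle w^*,b_j\rangle\le0$ and $\|c''\|\le2\sqrt T\le\sqrt m$. Hence

$$\sum_j\psi_j\omega_j\ge\Phi-\zeta\sqrt m.\tag{9}$$

By (4) and (2), we also have $\|\psi\|_\infty\le6$ and $\|\psi\|^2\le2(\delta m+1)+8T\le3\delta m$.

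Alice computes the minimizer $\varphi$ of

$$\|\varphi\|^2+\zeta^{-2}\|A(\psi-\varphi)\|^2\qquad\text{over }\varphi\in[-6,6]^m.$$

Comparison with the feasible point $\psi$ gives $\|\varphi\|^2\le3\delta m$ and $\|A(\psi-\varphi)\|\le\zeta\sqrt m$. Together with (9), this yields

$$\sum_j\varphi_j\omega_j\ge\Phi-2\zeta\sqrt m\ge\tfrac78\Phi.\tag{10}$$

Let $u^0=\zeta^{-2}A(\psi-\varphi)$. The optimality conditions say that $\varphi_j$ equals $\langle u^0,a_j\rangle$ clipped to $[-6,6]$. Since $\|u^0\|\le\sqrt m/\zeta$, there is a short vector $u$ with $\|u-u^0\|\le1/8$.

As $\|a_j\|\le1$, we have $\varphi_j\ge1/8$ for $j\in H$, and $\varphi_j\le3/8$ for $j\notin H$. The first fact gives $|H|\le64\|\varphi\|^2\le192\delta m\le m/40$. The second fact and (10) give

$$\tfrac78\Phi\le\tfrac38\Phi+6\sum_{j\in H}\omega_j,$$

so $\sum_{j\in H}\omega_j\ge\Phi/12$. $\square$

### C.1 Proof of Theorem 8

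With probability at least $4/5$, the conclusion of Lemma 3 holds and the conclusion of Lemma 5 holds in every phase that is executed. Assume this event.

Suppose that all $J$ phases end without an unbalanced vector. Consider $\Phi=\sum_j\langle w^*,a_j\rangle$, which is initially at most $m$. A phase halves exactly the columns of $A$ indexed by $H$. By Lemma 7, it multiplies $\Phi$ by at most $23/24<2^{-0.06}$. So at the end,

$$\Phi\le m\,2^{-0.06J}=m\,2^{-1.8L}.$$

On the other hand, let $n_j$ be the number of times that column $j$ was halved. By Lemma 7, the average of the $n_j$ is at most $J/40$. By (1) and Jensen's inequality,

$$\Phi\ge2^{-L}\sum_j2^{-n_j}\ge m\,2^{-L-J/40}=m\,2^{-1.75L}.$$

This is a contradiction. Hence some phase finds an unbalanced vector. The corresponding test has sample advantage above $\alpha$, and so advantage at least $\alpha/2$ by Lemma 3.

Each phase uses $O(T+\lambda^4)=\tilde O((dL)^{1/3})$ products. There are $O(L)$ phases, and each product costs $O(m\lambda L)=\tilde O(dL^2)$ bits. The total is $\tilde O(d^{4/3}L^{10/3})$ bits. Alice abandons a run that would exceed these budgets, so they also hold outside the good event.

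The local computations are rational linear algebra, linear programs and convex quadratic programs, each with input of polynomial bit length. They can therefore be carried out exactly in polynomial time. $\square$
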